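\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\pw}[1]{\langle #1\rangle}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{An exact seed threshold for $q$-norm-cut local graph clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local graph clustering grows a cluster from a few seed nodes. Replacing the 2-norm behind personalized PageRank with a $q$-norm promises conductance $\phi^{1/q}$ in place of the Cheeger bound $\sqrt{\phi}$. The known guarantees, however, either lose a factor $1/\delta$, where $\delta$ is the fraction of the target that is seeded, or assume that the diffusion does not leak out of the target. Liu and Gleich, who made this assumption, left open how many seed sets satisfy it. In this paper we determine the true dependence on $\delta$. Let $\eta_q$ be the squared sine of the largest angle between radius and normal on the unit circle of the planar $q$-norm. For every target and most random seed sets, a sweep over the $q$-norm cut finds a set, almost all of it inside the target, with conductance $(\phi\,\delta^{-\eta_q-o(1)})^{1/q}$. It recovers the target once the internal conductance $\Phi$ satisfies $\Phi^q/\phi\ge\delta^{-\eta_q-o(1)}$. For every $q$, no smaller exponent suffices for recovery, however the parameters are tuned. The exponent is $0$ only at $q=2$, equals $1/5$ at $q=1.2$, and tends to $1/2$ as $q\to1$. Finally, for every $q\ne2$ we build sparse expander clusters of arbitrarily small conductance in which every seed set below a constant fraction of the cluster yields only sweep cuts of constant conductance. So PageRank is the only $q$-norm cut with a single-seed Cheeger inequality of the usual kind.
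\end{abstract}

\section{Introduction}

In both local clustering and graph-based semi-supervised learning, we are shown a few nodes of an unknown target set $T$ and asked for the rest. The standard method diffuses mass from these seeds, sorts the nodes by the result, and returns a prefix of that order. For personalized PageRank the method has a complete theory. If $T$ has conductance $\phi$, then most \emph{single} seeds in $T$ lead to a set of conductance $\sqrt{\phi}$, up to logarithms~\cite{ACL}. If the internal conductance $\Phi$ of $T$ satisfies $\Phi^2\gg\phi$, again up to logarithms, then the set is close to $T$~\cite{ZLM}. Mincut methods avoid the square root, but they must start from a large part of $T$~\cite{AL,OZ}.

PageRank minimizes a 2-norm of the differences across edges and a mincut minimizes the 1-norm. Liu and Gleich~\cite{LG} and Fountoulakis, Wang and Yang~\cite{FWY} proposed using a $q$-norm in between. The hope expressed in~\cite{LG} is that such a method grows from a small seed set as PageRank does, while it respects boundaries nearly as well as a mincut. Both papers obtain conductance of order $\phi^{1/q}$, but neither settles what happens with few seeds. The bound in~\cite{FWY} is $O(\phi^{1/q}/\delta)$ when the seeds make up a $\delta$ fraction of $T$. The bound in~\cite{LG} rests on a mixing assumption and a \emph{leaking assumption}. The latter says that little mass crosses the boundary of $T$, and it is left open there how many seed sets have this property.

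For $q=2$, leakage is easy to control. The average of the PageRank vectors over all seeds in $T$ is the PageRank vector of $T$ itself, which cannot pile up near the boundary. For $q\neq2$ the average of solutions is not a solution, and the argument is lost. We find that its conclusion is lost as well. A graph can act as a ratchet that carries the mass from almost every seed into the same thin part of $T$. The strength of this effect is limited, and the limit is given exactly by
\[
\eta_q=\frac{M_q^2}{1+M_q^2},\qquad\text{where}\qquad M_q=\max_{0\le t\le1}\frac{|t^{q-1}-t|}{1+t^q}.
\]
Our main result is that $q$-norm cuts are guaranteed to recover $T$ from a random $\delta$ fraction of its nodes when
\begin{equation}\label{eq:threshold}
\Phi^q/\phi\ \ge\ \delta^{-\eta_q-o(1)},
\end{equation}
and that this is false for every smaller exponent. Here $o(1)\to0$ as $\delta\to0$. Table~\ref{tab:eta} lists some values. At $q=1.2$, the value used for the Facebook experiments in~\cite{LG}, the seed fraction needed in the worst case is $(\phi/\Phi^q)^{5+o(1)}$, and the loss in the conductance bound is $\delta^{-1/6-o(1)}$, compared with $\delta^{-1}$ in~\cite{FWY}.

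\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$q$ & $\to1$ & $6/5$ & $4/3$ & $3/2$ & $2$ & $4$ & $6$\\
\midrule
$\eta_q$ & $\to1/2$ & $1/5$ & $1/9$ & $\approx0.049$ & $0$ & $1/9$ & $1/5$\\
\bottomrule
\end{tabular}
\caption{The seed exponent. Lowering $q$ below $2$ improves the left side of~\eqref{eq:threshold} and worsens the right side.}
\label{tab:eta}
\end{table}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:upper} proves the positive result (Theorem~\ref{thm:upper}), which needs neither a leaking nor a mixing assumption. Its main ingredient is a mixed-norm inequality for the $q$-Laplacian that takes the place of linearity. Section~\ref{sec:lower} proves that the exponent is exact (Theorem~\ref{thm:lower}), by turning the extremal case of that inequality into a graph. Section~\ref{sec:sparse} gives a second construction, with bounded degrees, in which \emph{every} small seed set fails to produce \emph{any} set of small conductance (Theorem~\ref{thm:sparse}). We end with related work and the limits of these results (Section~\ref{sec:discussion}).

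\section{Local $q$-norm cuts and random seeds}
\label{sec:prelim}

Graphs $G=(V,E,w)$ are finite, connected and undirected, with positive weights. Scaling all weights changes nothing below, so they can always be made at least $1$. We write $d_i$ for the weighted degree, $\vol(A)=\sum_{i\in A}d_i$, $w(A,B)$ for the weight between two sets, and $\cut(A)=w(A,\bar A)$. The conductance and the internal conductance of $T$ are
\[
\phi(T)=\frac{\cut(T)}{\min(\vol(T),\vol(\bar T))},\qquad
\Phi(T)=\min_{\emptyset\ne A\subsetneq T}\frac{w(A,T\setminus A)}{\min(\vol(A),\vol(T\setminus A))}.
\]
A \emph{target} is a set $T$ of at least two nodes with $\vol(T)\le\vol(V)/2$.

Fix $q>1$. Throughout, $a=q-1$ and $\pw{t}=|t|^{a}\operatorname{sgn}(t)$, so that $\pw{s+t}\le2^a(\pw s+\pw t)$ for $s,t\ge0$. Given a vector $x$, the \emph{flow} from $i$ to $j$ is $w_{ij}\pw{x_i-x_j}$. The net flow out of $i$ is the $q$-Laplacian
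\[
(\Lap x)_i=\sum_{j}w_{ij}\pw{x_i-x_j}.
\]
We write $\Lap_H$ when only the edges inside a set $H$ are counted.

For a seed set $S$ with indicator $e_S$ and parameters $\gamma>0$, $\kappa\ge0$, the local $q$-norm cut problem of~\cite{LG} is
\[
\min_{x\ge0}\ \ \frac1q\sum_{ij\in E}w_{ij}|x_i-x_j|^q+\frac\gamma q\sum_id_i|x_i-e_S(i)|^q+\kappa\gamma\sum_id_ix_i .
\]

\begin{definition}
A \emph{cut vector} is an $x\in[0,1]^V$ that satisfies
\[
(\Lap x)_i+\gamma d_i\pw{x_i-e_S(i)}+\gamma g_i=0\qquad(i\in V)
\]
for some $g$ with $0\le g_i\le\kappa d_i$ for all $i$, and $g_i\ge\kappa d_i/2$ whenever $x_i>0$. A \emph{sweep set} at threshold $t>0$ is a nonempty set $R$ with $\{x>t\}\subseteq R\subseteq\{x\ge t\}$.
\end{definition}

The exact minimizer is a cut vector by the KKT conditions. So is the output of the strongly local push algorithm of~\cite{LG}, with exact line search and accuracy parameter $\rho\ge1/2$: a push at $i$ sets $g_i=\rho\kappa d_i$, and pushes elsewhere only increase $g_i$. Our results hold for all cut vectors.

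It is convenient to write the equation as a balance of \emph{sinks} $\sigma$ and \emph{sources} $\mu$,
\begin{equation}\label{eq:balance}
\Lap x+\sigma=\mu,\qquad \sigma_i=\gamma\bigl(d_i\pw{x_i}+g_i\bigr),\qquad
\mu_i=\gamma d_i\bigl(\pw{x_i}+\pw{1-x_i}\bigr)e_S(i).
\end{equation}
On $S$ we have $2^{-a}\gamma d_i\le\mu_i\le2\gamma d_i$. Hence the \emph{mass} $m=\sum_i\mu_i/\gamma$ lies between $2^{-a}\vol(S)$ and $2\vol(S)$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] For any vectors $x,z$ and any set $A$ with $\{x>z\}\subseteq A\subseteq\{x\ge z\}$, we have $\sum_{i\in A}(\Lap x)_i\ge\sum_{i\in A}(\Lap z)_i$.
\item[(b)] For a cut vector, the net flow into a set without seeds equals the sum of its sinks. A non-seed with a positive value has a neighbor with a strictly larger value.
\item[(c)] A cut vector has $\sum_id_i\pw{x_i}\le m$, and its support has volume at most $4\vol(S)/\kappa$.
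\end{itemize}
\end{lemma}

\begin{proof}
In (a), the edges inside $A$ cancel, and $x_i-x_j\ge z_i-z_j$ when $i\in A$ and $j\notin A$. For (b), sum~\eqref{eq:balance} over the set, and note that $\sigma_i>0$ when $x_i>0$. For (c), sum it over $V$.
\end{proof}

\begin{definition}
A \emph{$\delta$-sample} of $T$, for $0<\delta\le1$, is a random set $S\subseteq T$ with $\Pr[i\in S]\le\delta$ for every $i$. A property holds for \emph{all but an $\epsilon$ fraction} of the seed sets if
\[
\E\bigl[\vol(S)\cdot\mathbf 1\{\text{the property fails for }S\}\bigr]\le\epsilon\,\delta\vol(T).
\]
\end{definition}

A uniformly random subset of $\delta|T|$ nodes is a $\delta$-sample. For one uniformly random seed we have $\delta=1/|T|$, and the condition says that the bad seeds have total volume at most $\epsilon\vol(T)$. This is the form of the guarantee in~\cite{ACL}.

\begin{remark}\label{rem:eta}
The level curve of the planar $q$-norm through $(1,t)$ has normal $(1,t^a)$, so $M_q$ is the tangent of the largest angle between radius and normal, and $\eta_q$ is its squared sine. We have $M_q<1$, and $M_q=0$ only for $q=2$. Substituting $t\mapsto t^a$ shows that $q$ and $q/(q-1)$ give the same value. For $q\le2$, the bound $t^a\le at+1-a$ gives $\eta_q\le(2-q)^2$. With $v=1/t-t$ one finds $M_4=\max v/(v^2+2)=8^{-1/2}$ and $M_6=\max v/(v^2+1)=1/2$, which gives the exact entries of Table~\ref{tab:eta}.
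\end{remark}

\section{Main theoretical results -- cut quality from few seeds}
\label{sec:upper}

Since we cannot average the solutions themselves, we average a power of them. The power has to be slightly larger than one, and the amount by which it exceeds one becomes the loss in $\delta$.

\subsection{Averaging over the seeds}

The mean of a random slope $X$ and the mean of the flow $\pw X$ can have opposite signs. The first lemma measures by how much.

\begin{lemma}\label{lem:moment}
Every random variable $X$ with finitely many real values satisfies
\[
-\E[X]\,\E[\pw X]\le M_q^2\,\E|X|^q .
\]
For $q\ne2$, equality holds for some $X$ with two nonzero values.
\end{lemma}

\begin{proof}
Once the mean is fixed, the inequality is linear in the law of $X$. A finitely supported law is a mixture of laws with the same mean and at most two values, so it suffices to treat those. Unless the two values have opposite signs, the left side is at most $0$. After multiplying $X$ by a constant, we may assume that the values are $1$ and $-t^2$ with $0<t\le1$, taken with odds $p:1$. Then
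\[
\frac{-\E[X]\,\E[\pw X]}{\E|X|^q}=\frac{(p-t^2)(t^{2a}-p)}{(1+p)(p+t^{2q})}=\frac{t^2+t^{2a}-W}{1+t^{2q}+W},\qquad W=p+\frac{t^{2q}}p .
\]
This decreases in $W$, and the least value of $W$ is $2t^q$. There the ratio is $(t^a-t)^2/(1+t^q)^2$.
\end{proof}

\begin{lemma}[Mixed-norm inequality]\label{lem:mixed}
Let $r>s\ge1$ satisfy $s-1\ge\eta_q(r-1)$. Let $y$ be a random vector on a set $T$ with finitely many outcomes, each of which is either positive or identically zero on each connected component of $T$. Put $N_i=(\E\pw{y_i}^s)^{1/s}$. Then
\[
\sum_{i\in T}N_i^{r-s}\;\E\bigl[\pw{y_i}^{s-1}(\Lap_Ty)_i\bigr]\ge0 .
\]
\end{lemma}

\begin{proof}
We show that each edge $ij$ contributes a nonnegative amount. Outcomes that vanish on the edge contribute nothing, so we discard them, and we may assume that some outcome remains. For $t\in[0,1]$ put
\[
y(t)=(1-t)y_i+ty_j,\qquad N(t)=(\E\pw{y(t)}^s)^{1/s},\qquad \psi(t)=\pw{y(t)}^{s-1}N(t)^{r-s}.
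\]
The contribution of the edge is $w_{ij}\E[\pw{y_j-y_i}(\psi(1)-\psi(0))]=w_{ij}\int_0^1\E[\pw{y'}\psi']\,dt$. Fix $t$, let $X=y'/y$, and let $\tilde\E$ be the expectation reweighted by the density $\pw y^s/N^s$. Then $\pw{y'}=\pw y\pw X$ and $N'/N=a\,\tilde\E X$. Therefore
\[
\E[\pw{y'}\psi']=aN^r\Bigl((s-1)\,\tilde\E|X|^q+(r-s)\,\tilde\E[X]\,\tilde\E[\pw X]\Bigr).
\]
The hypothesis is equivalent to $s-1\ge M_q^2(r-s)$, so this is nonnegative by Lemma~\ref{lem:moment}.
\end{proof}

\subsection{Leakage and sweep cuts}

The next lemma replaces the leaking assumption.

\begin{lemma}\label{lem:leak}
Let $S$ be a $\delta$-sample of a target $T$, and choose a cut vector $x$ for each outcome of $S$. Put $\alpha=1/\bigl(2+\sqrt{\eta_q\log(1/\delta)}\bigr)$. There is a random variable $\Lambda\ge0$ with
\[
\sum_{i\in T}d_i\pw{x_i}\ge m-\Lambda-\kappa\vol(T),\qquad
\E\Lambda\le15\left(\frac{\phi(T)\,\delta^{-\eta_q}}{\gamma}\right)^{\alpha}\delta\vol(T).
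\]
\end{lemma}

\begin{proof}
Let $b_i=w(\{i\},\bar T)$. With the sources $\mu$ of $x$, let $y$ solve
\begin{equation}\label{eq:dirichlet}
(\Lap_Ty)_i+(\gamma d_i+b_i)\pw{y_i}=\mu_i\qquad(i\in T).
\end{equation}
This is the optimality condition of a strictly convex, coercive function that does not increase when $y$ is replaced by $|y|$. So $y$ exists and $y\ge0$. If $y_i=0$, then~\eqref{eq:dirichlet} forces $y$ to vanish at the neighbors of $i$ in $T$. Thus Lemma~\ref{lem:mixed} applies to $y$.

Define $\Lambda=\gamma^{-1}\sum_Tb_i\pw{y_i}$. Summing~\eqref{eq:dirichlet} gives $\sum_Td_i\pw{y_i}=m-\Lambda$. Extend $y$ by zero, so that $(\Lap y)_i=\mu_i-\gamma d_i\pw{y_i}$ on $T$. Lemma~\ref{lem:basic}(a) for $A=\{y>x\}\subseteq T$ gives $\sum_Ad_i(\pw{y_i}-\pw{x_i})\le\sum_Ag_i\le\kappa\vol(T)$. This proves the first claim.

Now take $r=1/(1-\alpha)$ and $s=1+\eta_q(r-1)$. Multiply~\eqref{eq:dirichlet} by $N_i^{r-s}\pw{y_i}^{s-1}$, sum over $i$, and take expectations. Lemma~\ref{lem:mixed} and H\"older's inequality give
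\[
\sum_T(\gamma d_i+b_i)N_i^r\le\sum_T2\gamma d_i\,\delta^{1/s}N_i^{r-1}\le\sum_T\gamma d_i\bigl(N_i^r+(2\delta^{1/s})^r\bigr).
\]
So $\sum_Tb_iN_i^r\le\gamma\vol(T)(2\delta^{1/s})^r$. By H\"older's inequality again,
\[
\E\Lambda\le\frac1\gamma\sum_Tb_iN_i\le\frac1\gamma\cut(T)^{\alpha}\Bigl(\sum_Tb_iN_i^r\Bigr)^{1/r}\le2\Bigl(\frac{\phi(T)}\gamma\Bigr)^\alpha\delta^{1/s}\vol(T).
\]
Finally, $\alpha\le1/2$ gives $1-1/s\le s-1\le\eta_q\alpha+2\eta_q\alpha^2$, and $2\delta^{-2\eta_q\alpha^2}\le2e^2<15$.
\end{proof}

When most of the mass stays in $T$, a sweep succeeds. No mixing assumption is needed.

\begin{lemma}\label{lem:sweep}
Let $0<\epsilon\le1/2$, let $T$ be a target, and let $x$ be a cut vector with $\sum_Td_i\pw{x_i}\ge(1-\epsilon/8)m>0$. Put $\Gamma=a^{a/q}\bigl(\gamma\log(2\vol(T)/m)\bigr)^{1/q}$. Then some sweep set $R$ has $\phi(R)\le16\Gamma$ and $\vol(R\setminus T)\le\epsilon\vol(R\cap T)$. If $\Phi(T)\ge8\Gamma/\epsilon$, then also $\vol(T\setminus R)\le\epsilon\vol(T)$.
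\end{lemma}

\begin{proof}
Let $u_0=m/(2\vol(T))$ and $x_0=u_0^{1/a}$. The hypothesis and $x\le1$ imply $u_0<1$. Interpolate $x$ linearly along each edge. Multiplying~\eqref{eq:balance} by $\max(0,\log(x_i/x_0))$ and summing gives
\[
\sum_{e\in E}w_e\int_{x(t)>x_0}\frac{|x'|^q}{x}\,dt\le\frac{\gamma m}{a}\log\frac1{u_0}.
\]
Also $\sum_ew_e\int_0^1x^a\,dt\le\sum_id_i\pw{x_i}\le m$. Let $R_u=\{i:\pw{x_i}>u\}$. Since $x^{a-1}|x'|=(|x'|^q/x)^{1/q}(x^a)^{a/q}$, H\"older's inequality yields
\[
\int_{u_0}^\infty\cut(R_u)\,du=\sum_ew_e\int_{x(t)>x_0}ax^{a-1}|x'|\,dt\le m\Gamma .
\]
Over the same range, $\int\vol(R_u\setminus T)\,du\le\epsilon m/8$ and $\int\vol(R_u\cap T)\,du\ge(1-\epsilon/8)m-m/2>m/4$. So some $R=R_u$ satisfies
\[
\cut(R)/\Gamma+8\vol(R\setminus T)/\epsilon<8\vol(R\cap T).
\]
This bounds $\vol(R\setminus T)$. It follows that $\vol(\bar R)\ge\vol(T)/2$, and hence $\phi(R)\le16\Gamma$. If $\Phi(T)\ge8\Gamma/\epsilon$, then
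$\min(\vol(R\cap T),\vol(T\setminus R))\le\cut(R)/\Phi(T)\le\epsilon\vol(R\cap T)$,
so the minimum is $\vol(T\setminus R)$.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:upper}
For every $q>1$ and $0<\epsilon\le1/2$ there are $c,C>0$ such that the following holds. Let $S$ be a $\delta$-sample of a target $T$ in any graph, and let
\[
\gamma\ge\phi(T)\,\delta^{-\eta_q}\exp\Bigl(C+C\sqrt{\eta_q\log(1/\delta)}\Bigr),\qquad0\le\kappa\le c\,\delta .
\]
Then for all but an $\epsilon$ fraction of the seed sets, every cut vector has a sweep set $R$ with
\[
\phi(R)\le C\bigl(\gamma\log(2/\delta)\bigr)^{1/q}\qquad\text{and}\qquad\vol(R\setminus T)\le\epsilon\vol(R\cap T).
\]
If $\Phi(T)^q\ge C\gamma\log(2/\delta)$, then also $\vol(T\setminus R)\le\epsilon\vol(T)$.
\end{theorem}

\begin{proof}
For each seed set choose a cut vector, one that violates the conclusion if there is any, and apply Lemma~\ref{lem:leak}. Call $S$ exceptional if $\vol(S)<\epsilon\delta\vol(T)/2$ or $\Lambda>\epsilon m/16$. The first kind contributes at most $\epsilon\delta\vol(T)/2$ to $\E\vol(S)$. The second kind has $\vol(S)\le2^{a+4}\Lambda/\epsilon$, and $\E\Lambda\le15e^{-C/2}\delta\vol(T)$. So it also contributes at most $\epsilon\delta\vol(T)/2$ when $C$ is large. Every other $S$ has $m\ge2^{-a-1}\epsilon\delta\vol(T)$, and hence $\kappa\vol(T)\le\epsilon m/16$ when $c$ is small. Lemma~\ref{lem:sweep} then applies with $\Gamma^q=O(\gamma\log(2/\delta))$.
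\end{proof}

The smallest allowed $\gamma$ gives $\phi(R)\le(\phi(T)\delta^{-\eta_q-o(1)})^{1/q}$, and recovery under~\eqref{eq:threshold}. With $\kappa=c\delta$ the support has expected volume $O(\vol(T))$, so the solution is strongly local. At $q=2$ only a logarithm of $\delta$ remains, as in~\cite{ACL}. The gain from lowering $q$ is of first order in $2-q$, while the loss is of second order. For example, if $\phi(T)\le|T|^{-b}$ for a fixed $0<b\le1$, then by Remark~\ref{rem:eta} a single seed and $q=2-b/4$ give conductance $O(\phi(T)^{1/2+\Omega(b)})$.

\section{The exponent is exact}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $q\ne2$ and $0<\eta<\eta_q$. For arbitrarily small $\delta$ there are a graph, a target $T$, and a set $T_0\subseteq T$ of $1/\delta$ nodes with
\[
\vol(T_0)\ge0.9\vol(T),\qquad\Phi(T)^{\max(q,2)}/\phi(T)\ge\delta^{-\eta},
\]
that have the following property. For every single seed in $T_0$, all $\gamma>0$ and $\kappa\ge0$, and every cut vector, each sweep set $R$ with $\vol(R\cap T)\ge\vol(T)/100$ has $\vol(R\setminus T)\ge100\vol(T)$.
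\end{theorem}

A uniformly random node of $T_0$ is a $\delta$-sample, so the exponent in~\eqref{eq:threshold} cannot be lowered. On the same graph, PageRank recovers $T$ from most of the same seeds, by Theorem~\ref{thm:upper} with $q=2$.

We first build a graph, the \emph{ladder}, that carries the flow from one node into a thin last layer. We then take a product of ladders so that many seeds see a ladder at once. Last, we attach heavy nodes outside of $T$ that collect the escaping flow and outrank $T$ in the sweep.

\subsection{The ladder}

Fix $\eta<\eta_1<\eta_2<\eta_q$ and put $\theta=\eta_2/(1-\eta_2)<M_q^2$. Take the extremal variable of Lemma~\ref{lem:moment}, with its sign chosen so that its mean is positive. Rational approximation and scaling give integers $X_1,\dots,X_p$, whose mean $\bar X$ is a positive integer, such that
\begin{equation}\label{eq:extremal}
-\bar X\sum_k\pw{X_k}>\theta\sum_k|X_k|^q .
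\end{equation}
Let $Z_k=X_k-\bar X$ and $s_k=Z_1+\dots+Z_k$, so $s_0=s_p=0$. Let $B=\max_k|s_k|$. Fix $\xi>0$, small in terms of $q,\eta,\eta_1,\eta_2$, and put
\[
\beta=a-\xi,\qquad\lambda=\bar X(a-\xi/\eta_2).
\]
For $h>0$ define
\[
O_+=\sum_ke^{\beta hs_{k-1}}\pw{1-e^{hX_k}},\qquad O_-=\sum_ke^{\lambda h+\beta hs_k}\pw{1-e^{-hX_k}}.
\]
As $h\to0$, we have $h^{-a}O_+\to-\sum_k\pw{X_k}>0$. Moreover,
\[
O_++O_-=\sum_ke^{\beta hs_{k-1}}\pw{1-e^{-hX_k}}\bigl(e^{h(\lambda+\beta Z_k)}-e^{haX_k}\bigr),
\]
and $\lambda+\beta Z_k-aX_k=-\xi(\bar X/\theta+X_k)$. So $h^{-q}(O_++O_-)\to-\xi\sum_k\pw{X_k}(\bar X/\theta+X_k)$, which is positive by~\eqref{eq:extremal}. Fix $h$ such that
\begin{equation}\label{eq:O}
O_+>0\qquad\text{and}\qquad O_++O_->0 .
\end{equation}
In the rest of this section $n$ is a large integer. The constants $c,C$, and those implicit in $\asymp$, may depend on everything fixed so far but not on $n$. Put
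\[
U=e^{hn},\qquad L=\lfloor\eta_1n/\bar X\rfloor,\qquad\omega=e^{-\lambda hL}\asymp U^{-\eta_1(a-\xi/\eta_2)} .
\]

Choose an integer $I\in[-B,n+B]$ with probability proportional to $e^{-\beta hI}$, and independently a uniform $k\in\{1,\dots,p\}$. Let $Q$ be the law of the pair $(I+s_{k-1},I+s_k)$. Since $s_0=s_p$, both marginals of $Q$ are the same law $\pi$. It satisfies $\pi_\ell\le Ce^{-\beta h\ell}$ and $\pi_n\asymp U^{-\beta}$.

The ladder has nodes $(j,\ell)$ for $0\le j\le L$ and $\pi_\ell>0$. It joins $(j,\ell)$ to $(j+1,\ell')$ with weight $e^{-\lambda hj}Q(\ell,\ell')$. Define
\[
f(j,\ell)=e^{h(\bar Xj+\ell)},\qquad z(j,\ell)=\begin{cases}\min(f(j,\ell),U)&\ell\ge1,\\0&\ell\le0.\end{cases}
\]

\begin{lemma}\label{lem:ladder}
On the ladder, for some constant $C_0$:
\begin{itemize}
\item[(a)] $\Lap z(j,\ell)\ge0$ for $\ell\ge1$ and $j<L$, and $\Lap z(0,n)\ge c\,\pi_nU^a$;
\item[(b)] $\Lap z(L,\ell)\ge-C_0\,\omega\pi_\ell\pw{z(L,\ell)}$ for $\ell\ge1$;
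\item[(c)] $\sum_id_i\pw{z_i}\le CU^{2\xi}$, and the flow of $z$ into $\{z=0\}$ is at most $CU^{\xi\eta_1/\eta_2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $1\le\ell\le n$. Each index $k$ gives mass $c_ne^{-\beta h(\ell-s_{k-1})}$ to the pair $(\ell,\ell+Z_k)$ and mass $c_ne^{-\beta h(\ell-s_k)}$ to the pair $(\ell-Z_k,\ell)$, where $c_n\asymp1$. Moving from $(j,\ell)$ along the corresponding edges multiplies $f$ by $e^{hX_k}$ and by $e^{-hX_k}$. So $\Lap f(j,\ell)$ equals $c_ne^{-\lambda hj-\beta h\ell}\pw{f(j,\ell)}$ times $O_+$ if $j=0$, and times $O_++O_-$ if $0<j<L$. Since $z\le f$, we have $\Lap z\ge\Lap f$ wherever $z=f$, and such nodes have $\ell\le n$. At every other node with $\ell\ge1$, $z$ takes its maximum $U$. Now (a) follows from~\eqref{eq:O}.

Part (b) holds because $(L,\ell)$ has degree $O(\omega\pi_\ell)$, and the values of $z$ at its neighbors are $O(z(L,\ell))$.

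The node $(j,\ell)$ contributes at most $Ce^{-\lambda hj-\beta h\ell}f(j,\ell)^a=Ce^{\xi h(\bar Xj/\eta_2+\ell)}$ to the sum in (c). Summing over $j\le L$ and $\ell\le n+2B$ gives $CU^{\xi\eta_1/\eta_2+\xi}\le CU^{2\xi}$. Only nodes with $\ell\le2B$ are adjacent to $\{z=0\}$, and summing over these gives the second bound.
\end{proof}

Thus a flow of order $\pi_nU^a\asymp U^\xi$ can be injected at $(0,n)$, and only a vanishing part of it reaches the nodes with $\ell\le0$.

\subsection{The graph}

Put $\varepsilon=U^{-2\xi}$, $N=\lceil\varepsilon/\pi_n\rceil$ and $M=\lceil\varepsilon^{-2}\rceil$. Since $\xi$ is small, $N\to\infty$. For $\bl=(\ell_1,\dots,\ell_N)$ write $\pi_{\bl}=\prod_\nu\pi_{\ell_\nu}$. The target $T$ has three parts.
\begin{itemize}
\item The \emph{core} has nodes $(j,\bl)$ for $0\le j\le L$ and $\pi_{\bl}>0$. It joins $(j,\bl)$ to $(j+1,\bl')$ with weight $e^{-\lambda hj}\prod_\nu Q(\ell_\nu,\ell'_\nu)$. Its last layer is called $V_L$.
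\item For each $\nu\le N$ there is an \emph{arm}, a path with $M$ edges of weight $\pi_n$. One end, its \emph{root}, is joined with weight $\pi_{\bl}$ to every node $(0,\bl)$ with $\ell_\nu=n$. These weights sum to $\pi_n$.
\item One \emph{hub} is joined to each core node, with weight $\varepsilon$ times the degree that the node has so far.
\end{itemize}
Set $b_i=C_0\omega\pi_{\bl}$ for $i=(L,\bl)$, $b_i=\omega/(NM)$ on the arms, and $b_i=0$ elsewhere in $T$. Write $b(P)=\sum_{i\in P}b_i$, so that $b(T)\asymp\omega$. Each node $i$ has edges of total weight $2b_i$ to the outside, which has two parts.
\begin{itemize}
\item Let $K=\lceil\log_2(200\vol(T)NM/\omega)\rceil=O(n)$. Each $i$ with $b_i>0$ has $K$ \emph{decoys}. The $k$th decoy is joined to $i$ with weight $b_i/K$, and to a leaf of its own with weight $2^kb_i$.
\item A \emph{ground} node $o$ is joined to each $i$ with weight $b_i$. It also has a leaf, whose edge is so heavy that $d_o$ exceeds $100$ times the total volume of $T$, the decoys and their leaves.
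\end{itemize}
Let $T_0$ be the set of arm nodes at distance at least $M/20$ from their root, and let $\delta=1/|T_0|$.

\begin{lemma}\label{lem:parameters}
$\vol(T_0)\ge0.9\vol(T)$ and $\Phi(T)^{\max(q,2)}/\phi(T)\ge\delta^{-\eta}$.
\end{lemma}

\begin{proof}
The core and the hub have volume $O(1)$. Arm nodes other than the free ends have degree $(2+o(1))\pi_n$, so the arms have volume $\asymp NM\pi_n\asymp1/\varepsilon$. This gives the first claim. It also gives $\delta\asymp\varepsilon\pi_n\asymp U^{-(a+\xi)}$ and $\phi(T)\le C\omega\le CU^{-\eta_1a+\xi}$.

Consider a cut of $T$ of weight $\chi$, and let $A$ be the side without the hub. The core nodes in $A$ have volume at most $C\chi/\varepsilon$. If an arm meets $A$, then either one of its edges is cut or its root is in $A$. In the second case, each edge from the root to the core is cut or ends in $A$. So at most $C\chi/(\varepsilon\pi_n)$ arms meet $A$, and $\vol(A)\le CM\chi/\varepsilon$. Hence $\Phi(T)\ge c\varepsilon^3=cU^{-6\xi}$. Since $\eta_1>\eta$ and $\xi$ is small, the second claim holds for large $n$.
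\end{proof}

\subsection{Why every sweep fails}

Let $x$ be a cut vector for a seed $v\in T_0$ on arm $\nu$, and let $r$ be the root of this arm. Let $R$ be a sweep set at threshold $t$ with $\vol(R\cap T)\ge\vol(T)/100$. If $x_o>t$, then $o\in R$ and there is nothing to prove. So assume $x_o\le t$, and put
\[
u_i=\pw{(x_i-x_o)_+},\qquad F=\sum_{i\in T}b_iu_i,\qquad
\Theta=\gamma\bigl(\pw t+\kappa\bigr)\vol(T)+\omega\pw{t-x_o}>0 .
\]
Roughly, $F$ is the flow that leaves $T$, and $\Theta$ is the flow needed to hold $T$ at level $t$.

\begin{lemma}\label{lem:starve}
$\Theta\le CU^{-\zeta}F$, where $\zeta=\xi(1-\eta_1/\eta_2)>0$.
\end{lemma}

\begin{proof}
For $i\in T\setminus\{v\}$ define
\[
\loss_i=-(\Lap_Tx)_i=\sigma_i+b_i\pw{x_i-x_o}+f_i,
\]
where $f_i$ is the flow from $i$ to its decoys. By Lemma~\ref{lem:basic}(b), the flow into a decoy is the sum of the sinks at the decoy and its leaf. So $f_i\ge0$, and values do not increase from $i$ to a decoy to its leaf. A decoy with value at least $x_o$ receives at most $b_iu_i/K$. Decoys with smaller values exist only if $x_o>0$, and together they receive at most $\gamma(\pw{x_o}+\kappa)d_o\le2\sigma_o\le2F$. Therefore $\sum_if_i\le3F$.

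Let $H$ be $T$ without the non-root nodes of arm $\nu$. The flow that enters the core from $r$ is
\[
J=(\Lap_Hx)_r=\sum_{i\in H\setminus\{r\}}\loss_i .
\]

\emph{A barrier.} Define $z$ on $H$ to be $z(j,\ell_\nu)$ at $(j,\bl)$, zero at the hub and on the other arms, and $(1+c_1)U$ at $r$, where $c_1>0$ is a small constant. Then $(\Lap_Hz)_r=\pi_nc_1^aU^a\asymp U^\xi$. Because both marginals of $Q$ equal $\pi$, the core edges contribute $(\pi_{\bl}/\pi_{\ell_\nu})\Lap z(j,\ell_\nu)$ to $\Lap_Hz$ at $(j,\bl)$. Edges to the hub and to other roots only add to this. An edge to $r$ subtracts $\pi_{\bl}c_1^aU^a$, which Lemma~\ref{lem:ladder}(a) absorbs when $c_1$ is small. With Lemma~\ref{lem:ladder}(b), this gives
\begin{equation}\label{eq:super}
(\Lap_Hz)_i\ge-b_i\pw{z_i}\qquad\text{at core nodes with }z_i>0 .
\end{equation}
The weight from $\{(0,\bl):\ell_\nu=\ell\}$ to the other roots is $(N-1)\pi_n\pi_\ell\le\varepsilon\pi_\ell$. So by Lemma~\ref{lem:ladder}(c), $\sum_{\rm core}d_i\pw{z_i}\le CU^{2\xi}$, and the flow of $z$ to the hub and the other roots is at most $C\varepsilon U^{2\xi}=C$. Now rescale $z$ so that $(\Lap_Hz)_r=J_+=\max(J,0)$. Then~\eqref{eq:super} still holds, and
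\begin{equation}\label{eq:scaled}
\sum_{\rm core}d_i\pw{z_i}\le CU^\xi J_+,\qquad\text{flow of $z$ into }\{z=0\}\le CU^{-\zeta}J_+ .
\end{equation}

\emph{Comparison.} Apply Lemma~\ref{lem:basic}(a) in $H$ to $x$ and $x_o+z$, with $A=\{i\in H:x_i\ge x_o+z_i\}$. Using $J\le J_+$, \eqref{eq:super} and~\eqref{eq:scaled}, we get
\[
\sum_{A\setminus\{r\}}\loss_i\le\sum_{A\cap V_L}b_i\pw{z_i}+CU^{-\zeta}J_+ .
\]
On $A$ we have $\loss_i\ge\sigma_i+b_iu_i\ge b_i\pw{z_i}\ge0$. Hence, with $A'=A\setminus(V_L\cup\{r\})$,
\begin{equation}\label{eq:residual}
\sum_{A'}\loss_i\le CU^{-\zeta}J_+ .
\end{equation}
The set $R$ contains at least $cNM$ nodes of the other arms. They lie in $A'$, and each loses at least $\gamma\pi_n(\pw t+\kappa/2)+\omega\pw{t-x_o}/(NM)$. So $\Theta\le CU^{-\zeta}J_+$, and in particular $J>0$. It remains to show that $J\le CF$.

\emph{Case 1: $\gamma\le\varepsilon$.} We bound the losses in $H\setminus\{r\}$ that are not covered by~\eqref{eq:residual}. The flows to $o$ and to the decoys total at most $4F$. A node outside $A$ has $x_i\le t+z_i$, so $\sigma_i\le C\gamma d_i(\pw t+\kappa+\pw{z_i})$. A node of $V_L$ has $d_i\le Cb_i$, so $\sigma_i\le C\gamma d_i(\pw t+\kappa)+Cb_iu_i$. Altogether,
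\[
J\le CU^{-\zeta}J+CF+C\Theta+C\varepsilon U^\xi J\le CF+o(1)J .
\]

\emph{Case 2: $\gamma>\varepsilon$.} The maximum of $x$ over $H$ is at least $t\ge x_o$. By Lemma~\ref{lem:basic}(b) it can only be attained at $r$, so $x_r\ge x_o$. Let $r=i_0,i_1,\dots,i_D=v$ be the nodes along the arm, and let $J_k$ be the flow from $i_{k+1}$ to $i_k$. Then $J_0=J+\loss_r\ge J$. By induction the values increase along this path, and for $1\le k<D$,
\[
J_k=J_{k-1}+\loss_{i_k}\ge J_{k-1}+\gamma\pi_n\pw{x_{i_k}}\ge(1+\gamma)J_{k-1}.
\]
So $\pi_nu_v\ge J_{D-1}\ge(1+\varepsilon)^{M/20-1}J\ge\exp(cU^{2\xi})J$. Since $\pi_n/b_v$ is at most polynomial in $U$, we conclude that $J\le b_vu_v\le F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:parameters}, it remains to bound $\vol(R\setminus T)$. Lemma~\ref{lem:starve} shows that $F>0$. The maximum of $x$ is at $v$, so $u_i\le u_v\le F/b_v$ for all $i$. The nodes with $u_i<F/(2b(T))$ contribute at most $F/2$ to $F$, and the other values of $u_i$ fall into $O(n)$ dyadic ranges. Hence there is a $u_*\ge F/(2b(T))$ for which $P=\{i:b_i>0,\ u_i\ge u_*\}$ satisfies
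\[
u_*b(P)\ge cF/n .
\]
As $v\in P$, some $1\le k\le K$ has $100\vol(T)\le2^kb(P)\le200\vol(T)$.

Suppose that the $k$th decoy of some $i\in P$ has value at most $t$. By Lemma~\ref{lem:starve}, $\pw{t-x_o}\le\Theta/\omega=o(u_*)$, so the decoy receives flow at least $cb_iu_*/K$. The sinks at the decoy and its leaf sum to at most $3\cdot2^kb_i\,\gamma(\pw t+\kappa)\le600\,\Theta b_i/b(P)$. Together these give $F\le Cn^2\Theta$, which contradicts Lemma~\ref{lem:starve} for large $n$. So all these decoys lie in $R$, and $\vol(R\setminus T)\ge2^kb(P)\ge100\vol(T)$.
\end{proof}

\begin{remark}
The leaking assumption of~\cite{LG} requires $\sum_{i\in T}w(\{i\},\bar T)\pw{x_i}\le2\phi(T)\vol(S)$ at $\kappa=0$. This bounds the mass outside $T$ by $2\phi(T)\vol(S)/\gamma$, after which Lemma~\ref{lem:sweep} recovers $T$. So in the graphs above the inequality fails for every seed in $T_0$, throughout the range $C\phi(T)\le\gamma\le c\,\Phi(T)^q/\log(2/\delta)$.
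\end{remark}

\section{Sparse graphs with no good small seed set}
\label{sec:sparse}

Theorem~\ref{thm:lower} leaves some room for hope. Its graphs have large degrees, well-placed seeds might still work, and the sweep might find some other set of small conductance. The next result rules out all three, at the cost of an unspecified exponent.

\begin{theorem}\label{thm:sparse}
For every $q\ne2$ there are $c,C>0$ such that the following holds. For all $0<\phi\le1/2$, $\kappa_0>0$ and integers $N\ge C$, there are a graph in which every node has at most $C$ neighbors and a target $T$ with
\[
N\le|T|\le CN\log(1/\phi),\qquad\phi(T)\le\phi,\qquad\Phi(T)\ge c .
\]
For every $S\subseteq T$ with $|S|\le\phi^C|T|$, all $0<\gamma\le1$ and all $\kappa\ge\kappa_0$, every sweep set $R$ of every cut vector has $\phi(R)\ge c$.
\end{theorem}

For fixed small $\phi$, then, a constant fraction of the cluster must be seeded. If $\phi$ is a small negative power of $N$, every set of at most $|T|^{0.99}$ seeds fails, while PageRank recovers $T$ from one typical seed.

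\subsection{A one-way gadget}

A \emph{star} has a center joined to ports $0,1,2$ with weights $2,1,1$. For port values $z=(z_0,z_1,z_2)\ge0$, let $\bar z$ be the value of the center at which its net flow is zero. Let $I_l(z)$ be the resulting flow into port $l$. The map $z\mapsto\bar z$ is continuous, monotone and homogeneous, and it commutes with adding constants.

For $k\ne l$, let $C_{kl}>0$ be the flow into port $l$ when port $k$ has value $1$ and the others have value $0$. Solving for the center gives
\[
C_{01}+C_{02}=4\bigl(2^{1/a}+2^{1/a}\bigr)^{-a},\qquad C_{10}+C_{20}=4\bigl(1+3^{1/a}\bigr)^{-a}.
\]
These differ when $q\neq2$, because $t^{1/a}$ is then strictly convex or strictly concave. Call the larger one $A$ and the smaller one $B$. The \emph{upper} side of the star is $\{0\}$ if $A$ is the first of them, and $\{1,2\}$ otherwise.

For each $\epsilon>0$ there is a $C_\epsilon$ such that, with $u_k=\pw{z_k}$,
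\begin{equation}\label{eq:star}
I_l(z)\le\sum_{k\ne l}(C_{kl}u_k-C_{lk}u_l)+\epsilon\sum_ku_k+C_\epsilon\sum_{k<k'}\sqrt{u_ku_{k'}} .
\end{equation}
Indeed, by homogeneity we may take $u$ in the unit simplex. There $I_l$ minus the first sum is continuous and vanishes at the corners, and the last sum is bounded away from zero outside any neighborhood of the corners.

\subsection{The graph}

Fix $\rho>1$ with $\rho^2B<A$. We will choose further constants $\epsilon,\lambda,s,\Lambda$ in this order, depending only on $q$, with $\lambda\le1/2$ and $\Lambda\ge2^{q}$. For a suitable constant $D_0$ and all large $N$, there is a $D_0$-regular graph on $N$ nodes whose random walk has all nontrivial eigenvalues at most $\lambda$ in absolute value~\cite{Friedman}. Put $D=D_0^2$.

Let $V_0,\dots,V_L$ be copies of its node set, and call their elements \emph{junctions}. For each level $1\le j\le L$ and each walk $(p_1,p_0,p_2)$ of length two, add a star with its weights multiplied by $\rho^j$. Its port $k$ is the copy of $p_k$ in $V_j$ if $k$ is on the upper side, and in $V_{j-1}$ otherwise. Parallel edges are merged by adding their weights. The junctions and the centers form $T$.

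Each junction also starts a \emph{tail}, a path outside $T$ with edge weights $b,b\Lambda,b\Lambda^2,\dots$, where $b=2^aAD\ge1$. The tail ends once a weight exceeds $8\vol(T)/\kappa_0$. Then $\vol(T)\asymp\rho^LN$ and $\phi(T)\le CL\rho^{-L}$. We take the least $L\ge1$ that makes this bound at most $\phi$, so that $\rho^L\le C\phi^{-2}$.

\begin{lemma}\label{lem:expansion}
If $R\subseteq T$ contains at most half of $V_L$, then $\vol(R)\le Cw(R,T\setminus R)$. In particular $\Phi(T)\ge c$.
\end{lemma}

\begin{proof}
Let $f_j=|R\cap V_j|/N$ and $e_j=f_j(1-f_{j-1})+f_{j-1}(1-f_j)$. By the expander mixing lemma, at least $(1-\lambda)e_jDN$ stars of level $j$ have exactly one of the ports $0,1$ in $R$. Each of them contains a cut edge. Also $|f_j-f_{j-1}|\le e_j$ and $f_L\le e_L$, so $\sum_j\rho^jf_j\le C\sum_j\rho^je_j$. This bounds the volume of the junctions in $R$. A center in $R$ either has a port in $R$ or has all of its edges cut.
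\end{proof}

\subsection{The diffusion dies out inside the target}

Let $x$ be a cut vector as in the theorem. By Lemma~\ref{lem:basic}(c), its support has at most half of the total volume and misses the end of every tail. By Lemma~\ref{lem:basic}(b), the flows along a tail are nonnegative and nonincreasing. So if the tail of junction $i$ receives flow $J_i$, then $x_i\le\sum_{k\ge0}(J_i/(b\Lambda^k))^{1/a}\le2(J_i/b)^{1/a}$. That is,
\begin{equation}\label{eq:tail}
J_i\ge AD\pw{x_i}.
\end{equation}
Let $S^*$ be the set of junctions that are seeds or are adjacent to a seed. Then $|S^*|\le3|S|$.

\begin{lemma}\label{lem:decay}
For suitable $\epsilon$, $\lambda$ and $s<1$, the following holds. Suppose that $t_*>0$ and that $\{x>t_*\}$ has at most $\lambda N$ nodes in each $V_j$. Then $v_i=\pw{(x_i-t_*)_+}^s$ satisfies
\[
\sum_{\text{junctions }i}v_i\le C\rho^{2L}\sum_{i\in S^*}v_i .
\]
\end{lemma}

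\begin{proof}
Let $z=(x-t_*)_+$. For a star $Y$, let $j(Y)$ be its level and let $z_Y$ be the values of $z$ at its ports. Every junction $i\notin S^*$ satisfies
\begin{equation}\label{eq:junction}
\sum_{(Y,l):\ i\text{ is port }l\text{ of }Y}\rho^{j(Y)}I_l(z_Y)\ \ge\ AD\pw{z_i}.
\end{equation}
This is clear if $z_i=0$. Otherwise, the center of each such $Y$ is not a seed, so its value is at most $t_*+\bar z_Y$. The left side is then at least the actual flow from the stars into $i$, and~\eqref{eq:tail} applies.

Let $i\in V_j$, and replace the right side of~\eqref{eq:junction} by $0$ unless $j=0$. Insert~\eqref{eq:star}, move the negative terms across, and divide by $D\rho^j$. This bounds a multiple of $\pw{z_i}$ by a sum of multiples of terms $u_k$ and $\sqrt{u_ku_{k'}}$. The coefficients come from a finite list of positive numbers that does not depend on $j$, $L$ or $N$. Raise both sides to the power $s$ and use subadditivity. If $s$ is close enough to $1$, we obtain the same inequality for $v$, with its larger side multiplied by $1+\epsilon$.

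Now sum over $i\in V_j$. Let $m_j=\sum_{V_j}v_i$ and $m_{-1}=m_{L+1}=0$. If $f$ and $g$ are each supported on at most $\lambda N$ nodes of the expander, then for $k\ne k'$ the sum of $f(p_k)g(p_{k'})$ over all walks of length two is at most $2\lambda D\|f\|_2\|g\|_2$. We apply this to $\sqrt v$. The terms with $C_{12}$ and $C_{21}$ cancel up to the factor $1+\epsilon$, and we are left with
\[
(A+\rho B)m_j\le Bm_{j-1}+\rho Am_{j+1}+\epsilon'(m_{j-1}+m_j+m_{j+1})+C\sum_{S^*\cap V_j}v_i ,
\]
where the term $\rho Bm_j$ is absent for $j=L$. Here $\epsilon'=O(\epsilon+C_\epsilon\lambda)$, with an implied constant that depends only on $q$ and $\rho$.

Multiply by $\rho^{2j}$, sum over $j$, and collect the $m_j$ on the left. The coefficient of $\rho^{2j}m_j$ is at least $(1-1/\rho)(A-\rho^2B)-3\rho^2\epsilon'$. This is positive if first $\epsilon$ and then $\lambda$ is chosen small enough.
\end{proof}

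\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $R$ be a sweep set at threshold $t$. In each tail that meets $R\setminus T$, the edge after the last node of $R$ is cut. Since the weights grow geometrically, $\vol(R\setminus T)\le3\cut(R)$. If $R$ contains at most half of $V_L$, then Lemma~\ref{lem:expansion} finishes the proof. Otherwise we show that $\vol(R\setminus T)\ge\vol(T)$, which gives $\phi(R)\ge1/6$.

Let $t_*\ge t$ be the largest value for which $\{x\ge t_*\}$ has more than $\lambda N$ nodes in some $V_j$. Then Lemma~\ref{lem:decay} applies. Put
\[
\tau=\pw{2t_*}+\gamma\kappa,\qquad P=S\cup\{i\in T:\pw{x_i}>\tau\}.
\]
Since $\gamma\le1$, equation~\eqref{eq:balance} has the following consequence for any $\tau'\ge\tau$:
\begin{equation}\label{eq:intake}
\text{a non-seed $i$ with $\pw{x_i}\le\tau'$ receives net flow at most $3d_i\tau'$ over any set of its edges.}
\end{equation}

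Each junction outside $P$ with $x_i\ge t_*$ loses at least $c\tau$ to its sink and its tail. The total loss in $T\setminus P$ is the net flow from $P$ into $T\setminus P$, which is at most $C\rho^L|P|\tau$ by~\eqref{eq:intake}. So $\lambda N-|P|\le C\rho^L|P|$, and hence $|P|\ge c\rho^{-L}N$. We may assume that $|S|$ is less than half of this bound. A non-seed center in $P$ has a port with a larger value. It follows that at least $c\rho^{-L}N$ junctions have $\pw{x_i}>\tau$, and each of them has $\pw{x_i-t_*}\ge2^{-a}\tau$. Lemma~\ref{lem:decay} now gives
\begin{equation}\label{eq:highseeds}
\sum_{i\in S^*}\bigl(\pw{x_i}/\tau\bigr)^s\ge c\rho^{-3L}N .
\end{equation}

Let $y_0=x_i,y_1,y_2,\dots$ be the values along the tail of $i\in S^*$, and let $\Lambda'=2^{a+3}\Lambda$. By~\eqref{eq:intake}, $\pw{y_k}\le\Lambda'\max(\pw{y_{k+1}},\tau)$. Let $k$ be the first index with $\pw{y_k}\le\tau$. Then $\pw{x_i}/\tau\le(\Lambda')^k$, and the tail nodes $1,\dots,k-1$ lie in $R$. So one plus the volume of $R\setminus T$ in this tail is at least
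\[
\Lambda^{k-1}\ge\Lambda^{-1}\bigl(\pw{x_i}/\tau\bigr)^{s'},\qquad s'=\log\Lambda/\log\Lambda' .
\]
Choose $\Lambda$ so large that $s'>s$. Summing over $S^*$, and using~\eqref{eq:highseeds} with the power mean inequality, we get
\[
|S^*|+\vol(R\setminus T)\ge c\,\rho^{-3L}N\left(\frac{\rho^{-3L}N}{|S^*|}\right)^{s'/s-1}.
\]
Recall that $\vol(T)\le C\rho^LN$ and $\rho^L\le C\phi^{-2}$. If the exponent in the hypothesis $|S|\le\phi^C|T|$ is large enough, the right side exceeds $2\vol(T)$. Since $|S^*|\le\vol(T)$, the proof is complete.
\end{proof}

\begin{remark}
The dual form of $p$-norm flow diffusion~\cite{FWY}, with $1/p+1/q=1$ and edge energy $\sum w_{ij}|x_i-x_j|^q$, satisfies~\eqref{eq:balance} away from the seeds with $0\le\sigma_i\le d_i$, and with $\sigma_i=d_i$ on its support. This is the case $\gamma=0$, $\gamma\kappa=1$ of the arguments above, which use the equation at the seeds only to bound the support. So Theorem~\ref{thm:lower} holds for flow diffusion with any source mass, and Theorem~\ref{thm:sparse} holds for source masses up to any bound fixed in advance.
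\end{remark}

\section{Related work and discussion}
\label{sec:discussion}

The closest papers are those of Liu and Gleich~\cite{LG}, whose objective and question we take up, and of Fountoulakis, Wang and Yang~\cite{FWY}. The bound in~\cite{FWY} holds for every seed set with enough overlap, whereas ours holds for most random ones. Overlap assumptions are still used in recent work on nonlinear diffusions~\cite{CDR}. Theorem~\ref{thm:sparse} shows that, for $q$-norm diffusions on graphs, a polynomial dependence on the overlap cannot be removed. Other single-seed guarantees beyond the Cheeger bound place conditions on the target~\cite{ZLM,OZ,CRD}. For global clustering, the advantage of $q<2$ goes back to work on the $p$-Laplacian~\cite{BH}.

Several of our tools are classical. The comparison in Lemma~\ref{lem:basic}(a) is standard for monotone operators. The logarithmic test function in Lemma~\ref{lem:sweep} is in the style of Moser~\cite{Moser}, and extending functions linearly along edges is the cable system of Varopoulos~\cite{Var}. The constant $M_q$ is known in Banach space theory as the numerical radius of the rotation by a right angle on $\ell_q^2$, where it bounds the numerical index of $L_q$~\cite{MMP}. We do not know of an earlier appearance in the study of diffusions. That a small failure of the mean value property for the $p$-Laplacian can be compounded over many scales is an idea of Wolff~\cite{Wolff}, and it underlies the non-additivity of $p$-harmonic measure~\cite{LMW}. Our two constructions share this idea. Their additional task is to work for most seeds, or all seeds, in one graph.

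Our results have limits. The exponent $\eta_q$ is exact for recovery in weighted graphs. The core in Section~\ref{sec:lower} has exponentially many light nodes, and we do not know whether the same exponent is attained by unweighted graphs of bounded degree. If one asks only for small conductance and allows an output far larger than $T$, then Theorems~\ref{thm:upper} and~\ref{thm:sparse} show that the right exponent is positive and at most $\eta_q$, but they do not determine it. The lower bounds are worst-case statements about a diffusion followed by a sweep, and they say nothing about other local algorithms.

In conclusion, the choice of $q$ trades the sharpness of boundaries against the number of seeds, at the rate given by~\eqref{eq:threshold}. With $1\%$ of the target seeded, the factor $\delta^{-\eta_q}$ is about $2.5$ at $q=1.2$ and about $1.25$ at $q=1.5$, which is consistent with the good performance reported in~\cite{LG}. As seeds become scarce, the worst-case theory moves the best exponent back toward $2$.

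\end{document}
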